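\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Optimal Multiclass Boosting under\\ Label Noise and Class Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With two classes, boosting can withstand instance-dependent label noise of rate $\eta$: an error of order $\eta$ is attainable however weak the base classifiers are. This article shows that the guarantee breaks down at three classes, and determines what replaces it. We give an exact formula for the least worst-case error of boosting, valid for any finite-valued information about the labels, and an algorithm that attains it. For $c\ge3$ classes and a base class with voting margin $\theta$, the formula has three consequences. (1) With one label per instance, the optimal error is of order $\min\{1,\eta\min(c,\theta^{-1/2})+\eta^2/\theta\}$. A noise rate of $13\sqrt\theta$ already forces error $1/2$. (2) With $K\ge2$ labels per instance, the dependence on $c$ disappears, and the largest tolerable noise rate is of order $\theta^{1/(2K)}$. (3) For a fixed number of overlapping classes with posterior gap $\Delta$, error $\varepsilon$ takes $\Theta(\Delta^{-1/2}\log(1/\theta\varepsilon))$ labels per instance. The lower bounds hold for every procedure that reaches the base class through a weak learner, with any amount of data and computation, unless its number of calls is proportional to the size of the base class.
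\end{abstract}

\section{Introduction}
Boosting builds an accurate classifier from base classifiers that are only slightly informative \cite{FS}. Wrong labels and overlapping classes are its best known weaknesses. Xiao, Luo, Zhong and Dang \cite{Xiao} address both by giving each label a confidence, computed from the labels of $K$ neighbors, and boosting the resulting conditional risk. Their method, CB-AdaBoost, handles two classes. They leave open how confidence should be assigned, how large $K$ must be, and how to pass to several classes.

We answer these questions in a model where the $K$ labels attached to an instance are conditionally independent. The answers are linked: a number of labels that suffices for two classes at every margin can be useless for three.

\subsection{Related Work}
Earlier results fall into three groups.

The first concerns two classes. Random label noise defeats convex potential boosters \cite{LS}, but other boosters can approach the noise rate \cite{KS}. Under Massart noise, the chance of a wrong label varies arbitrarily with the instance, up to a bound $\eta$. Diakonikolas, Gouleakis and Tzamos \cite{DGT} learned halfspaces in this model to error $\eta+\varepsilon$; see also \cite{CKST}. That error is optimal for efficient statistical query algorithms \cite{NT}. Diakonikolas et al.\ \cite{DIKLST} reached the same error by boosting a noise-tolerant weak learner, and proved a matching black-box lower bound. In these results a small margin or edge increases the cost of learning, but not the final error.

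The second group concerns several classes. Mukherjee and Schapire \cite{MS} identified the weakest condition under which clean labels can be boosted. Agnostic boosters \cite{KK,RT} treat the noise as arbitrary, which leads to guarantees of order $\eta/\theta$ at margin $\theta$. The closest negative result is by Diakonikolas, Ma, Ren and Tzamos \cite{DMRT}, who proved statistical query hardness for multiclass linear classification with a fixed noise matrix. In their instances the label distribution of one class is a mixture of those of the others, which cannot happen when $\eta<1/2$. To our knowledge, it was not known whether multiclass boosting can achieve error $O(\eta)$ for small $\eta$, or whether it can improve on $\eta/\theta$.

The third group uses several labels for one instance. They may come from an ensemble \cite{BF}, from neighbors \cite{Xiao,ZSL} or from repeated annotation. Cheng and Duchi \cite{CD} showed that aggregating many labels restores consistency in settings where surrogate losses fail. These works analyze particular ways of using the labels, whereas we optimize over all of them.

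\subsection{An overview of the proposed approach}
A booster makes progress when some base classifier is correlated with something observed about the labels. We call a distribution \emph{stalled} if the ideal weighted vote has no such correlation. Our approach reduces every question about the attainable error to a question about stalled distributions. It gives four results.
\begin{itemize}
\item An exact formula. The optimal error of boosting is the largest error that the best constant classifier has on a stalled distribution (Propositions \ref{p:alg} and \ref{p:opt}).
\item The optimal error under multiclass Massart noise, up to absolute constants (Proposition \ref{p:one}). Compared with two classes, a term $\eta^2/\theta$ appears, and the term $\eta$ is multiplied by $\min(c,\theta^{-1/2})$.
\item A signed label confidence, computed from $K$ labels, that tolerates the largest possible noise rate up to an absolute constant (Proposition \ref{p:many}).
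\item The number of labels needed under class overlap (Proposition \ref{p:gap}). It grows like $\Delta^{-1/2}$ as the posterior gap $\Delta$ shrinks, while cleaning by plurality vote takes order $\Delta^{-2}$.
\end{itemize}

\subsection{Outline of the paper}
Section \ref{s:review} fixes the setting. Section \ref{s:alg} derives the algorithm, and Section \ref{s:opt} proves it optimal. Sections \ref{s:noise} and \ref{s:gap} treat class noise and class overlap. Section \ref{s:end} discusses limitations, and the Appendix contains one longer proof.

\section{Review of Multiclass Boosting}\label{s:review}
Write $[c]=\{1,\dots,c\}$, let $\Sigma_c$ be the set of probability vectors on $[c]$, and let $e_j$ be the $j$th unit vector. A random instance $X$ has true class $z(X)\in[c]$. The error of a possibly randomized classifier $g$ is $P(g(X)\ne z(X))$.

The base class $\cH$ is a finite list of functions with values in $[c]$. A \emph{weak learner} receives instances $x_i$ and gain vectors $g_i\in\mathbb R^c$, and returns an $h\in\cH$ that maximizes $\sum_i g_i(h(x_i))$. For $0<\theta\le1$ put
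\[
S_j=\{s\in\Sigma_c:\ s_j\ge s_i+\theta\ \text{ for all } i\ne j\}.
\]
We assume that $\cH$ has \emph{margin} $\theta$: for some unknown probability vector $w$ on $\cH$,
\begin{equation}\label{e:margin}
s(x):=\sum_{h\in\cH}w_h\,e_{h(x)}\in S_{z(x)}\quad\text{for all }x.
\end{equation}
This is the minimal weak learning condition of \cite{MS}. It concerns the true classes only.

A \emph{booster} is any randomized procedure that receives independent training examples, calls the weak learner, and outputs a classifier. It may choose the instances and gains of each call freely, and it sees each returned function in full. It knows $\theta$, $|\cH|$ and the noise model, but has no other access to $\cH$. Its computation and the form of its output are unrestricted. Reweighting, resampling, discarding, relabeling, nonconvex losses and branching programs are all allowed.

\section{Report-based Boosting Algorithm}\label{s:alg}
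\subsection{Label reports}
A training example is a pair $(X,Y)$, where the \emph{report} $Y$ lies in a finite set $\Omega$. Let $p(x)$ be the vector of probabilities of $Y$ given $X=x$. A \emph{noise model} consists of nonempty compact sets $\cP_1,\dots,\cP_c$ of probability vectors on $\Omega$. We assume only that $p(x)\in\cP_{z(x)}$ for every $x$.

In our applications the report consists of $K$ labels drawn independently from a vector $q(x)\in\Sigma_c$. Then $\cP_j=\{q^{\otimes K}:q\in R_j\}$, where $R_j$ is one of
\begin{align}
R_j&=\{q\in\Sigma_c: q_j\ge1-\eta\},\label{e:noise}\\
R_j&=\{q\in\Sigma_c: q_j\ge q_i+\Delta\text{ for all }i\ne j\}.\label{e:gap}
\end{align}
The first describes class noise of rate at most $\eta$. The second describes overlapping classes with Bayes rule $z$ and posterior gap $\Delta$. In both cases, the conditional means of functions of $Y$ are exactly the polynomials in $q$ of degree at most $K$.

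\subsection{Stalled distributions}
A \emph{state} is a triple $(z,p,s)$ with $z\in[c]$, $p\in\cP_z$ and $s\in S_z$. For a random state $(Z,p,s)$, put $\pi_j=P(Z=j)$, $\bar p=\E p$ and $\bar s=\E s$. Let $\|\cdot\|_1$ denote the sum of the absolute entries of a matrix. The distribution of the state is \emph{$\tau$-stalled} if
\[
\|\E[ps^T]-\bar p\,\bar s^T\|_1\le\tau,
\]
and \emph{stalled} if this holds with $\tau=0$. Define
\begin{equation}\label{e:value}
\cE_\tau=\max_{\tau\text{-stalled}}\big(1-\max_j\pi_j\big),\qquad \cE=\cE_0 .
\end{equation}
Only the pair $(\pi,\E[ps^T])$ matters here, because $\bar p$ and $\bar s$ are the row and column sums of $\E[ps^T]$. This pair ranges over the convex hull of a compact set in a Euclidean space. Hence the maximum is attained by a finitely supported distribution, and $\cE_\tau\downarrow\cE$ as $\tau\downarrow0$.

If the entries of a matrix $U$ lie in $[-L,L]$, every $\tau$-stalled distribution satisfies
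\begin{equation}\label{e:test}
\E[p^TUs]\le\bar p^TU\bar s+L\tau .
\end{equation}

\subsection{Derivation of our algorithm}
The algorithm maintains a forecast $r(x)$ of the distribution of the report. To each forecast we attach a randomized decision $d_r$ and a matrix $U_r$. The next lemma says that the decision can be poor only when $U_r$ exposes a flaw in the forecast.

\begin{lemma}\label{l:cert}
Let $\tau>0$. For every probability vector $r$ on $\Omega$ there are $d_r\in\Sigma_c$ and $U_r\in[-1,1]^{\Omega\times[c]}$ such that every state satisfies
\begin{equation}\label{e:cert}
1-d_r(z)\le\cE_\tau+\frac2\tau\,(p-r)^TU_r\,s .
\end{equation}
\end{lemma}

\pf Fix a distribution of states and put $D=\E[(p-r)s^T]$. The minimum over $(d,U)$ of
\[
\E\Big[1-d(Z)-\frac2\tau(p-r)^TUs\Big]
\]
is $1-\max_j\pi_j-(2/\tau)\|D\|_1$. If the distribution is $\tau$-stalled, this is at most $\cE_\tau$. Otherwise, the identity
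\[
\E[ps^T]-\bar p\,\bar s^T=D-(D\mathbf 1)\bar s^T
\]
gives $2\|D\|_1>\tau$, and the minimum is negative.

The expectation above is affine in $(d,U)$ and in $(\pi,\E[ps^T])$, and both range over compact convex sets. By the minimax theorem, a single pair $(d,U)$ keeps it at most $\cE_\tau$ for all distributions. Point masses give (\ref{e:cert}).\done

Finding $(d_r,U_r)$ is a convex program that involves neither $\cH$ nor the data. Below, $\Pi$ is the Euclidean projection onto the probability vectors on $\Omega$.

\begin{algorithm}[Report-based boosting]\label{a:main}
\begin{tabbing}
\texttt{Input}: $\tau,\xi>0$, a batch size $n_0$ and a round limit $M$.\\
\texttt{Initialize}: $r(x)$ is uniform on $\Omega$ for all $x$.\\
\texttt{For} \= $m=1$ \texttt{To} $M$\\
\> \texttt{1} \= Take $n_0$ fresh examples $(x_i,y_i)$ and set\\
\>\> $g_i=U_{r(x_i)}^T\big(e_{y_i}-r(x_i)\big)$;\\
\> \texttt{2} \> Call the weak learner to obtain $h_m$;\\
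\> \texttt{3} \> \texttt{If} $n_0^{-1}\sum_i g_i(h_m(x_i))\le2\xi$, \texttt{leave the loop};\\
\> \texttt{4} \> Replace the function $r$ by\\
\>\> $x\mapsto\Pi\big(r(x)+\xi|\Omega|^{-1}U_{r(x)}e_{h_m(x)}\big)$;\\
\texttt{End For}\\
\texttt{Output}: at $x$, a class drawn from $d_{r(x)}$.
\end{tabbing}
\end{algorithm}

\begin{proposition}\label{p:alg}
Let $\tau,\varepsilon,\delta\in(0,1)$. Take $\xi=\tau\varepsilon/6$, $M=\lceil|\Omega|/\xi^2\rceil$ and $n_0=\lceil8\xi^{-2}\ln(2M|\cH|/\delta)\rceil$. With probability at least $1-\delta$, the output of Algorithm \ref{a:main} has error at most $\cE_\tau+\varepsilon$.
\end{proposition}

\pf For the current forecast, define the edge of $h$ as
\[
\E\big[(e_Y-r(X))^TU_{r(X)}e_{h(X)}\big].
\]
Gains lie in $[-2,2]$ and each batch is fresh. By Hoeffding's inequality, with probability at least $1-\delta$ the average gain of every $h$ in every round is within $\xi$ of its edge. Assume this event.

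If Step 4 is executed, the edge of $h_m$ exceeds $\xi$. Projection does not increase the distance to $e_Y$, and the columns of $U_r$ have squared norm at most $|\Omega|$. So $\E\|e_Y-r(X)\|_2^2$ falls by more than $2\xi^2/|\Omega|-\xi^2/|\Omega|$. It starts below $1$, so the loop ends at Step 3 within $M$ rounds.

At that time every edge is at most $3\xi$. Apply (\ref{e:cert}) to the state $(z(X),p(X),s(X))$ with $r=r(X)$, and take expectations. By (\ref{e:margin}), the last term becomes $2/\tau$ times an average of edges. It is therefore at most $6\xi/\tau=\varepsilon$.\done

\subsection{Relationship to previous work}
Correcting a forecast along a failed test, with a squared-error potential, is the method of multicalibration and outcome indistinguishability \cite{HKRR,DKRRY}. Gopalan et al.\ \cite{GKRSW} use small covariances with a base class to derive good decisions for the observed label. Here the decision concerns an unobserved class, and Lemma \ref{l:cert} selects the test.

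CB-AdaBoost \cite{Xiao} minimizes a risk that is affine in the agreement rate of the $K$ labels. In our model the expectation of such a risk does not depend on $K$. The improvements in Propositions \ref{p:many} and \ref{p:gap} come from nonlinear functions of the labels.

\section{Optimality of Report-based Boosting}\label{s:opt}
By Proposition \ref{p:alg}, error arbitrarily close to $\cE$ is attainable with $O(\log|\cH|)$ examples and a number of calls independent of $\cH$. We now show that $o(|\cH|)$ calls cannot give less. Random base classifiers were used for a lower bound on boosting by Freund \cite{Freund}.

\begin{proposition}\label{p:opt}
Fix a noise model and a rational $\theta$. There is an integer $M_0=M_0(c,\theta)$ with the following property. Let $N\ge1$ and $\varepsilon>0$, and consider a booster that uses at most $n$ examples and $Q$ calls. Then there is a problem with margin $\theta$ and $|\cH|=M_0+N$, and a weak learner for it, on which the expected error is at least
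\[
\cE-\frac{M_0Q}{N+1}-\varepsilon .
\]
\end{proposition}

\pf Take a finitely supported stalled distribution attaining $\cE$. Replace $s$ by a random vertex of $S_Z$ with conditional mean $s$. This preserves $\pi$ and $\E[ps^T]$. The vertices are rational; let $M_0$ be a common denominator of all their coordinates.

We construct a random problem. Let $X$ be uniform on $\{1,\dots,W\}$. Independently for each $x$, draw a state $(z(x),p(x),s(x))$. Then shuffle uniformly a list with $M_0s_j(x)$ copies of each $j$, and call its entries $h_1(x),\dots,h_{M_0}(x)$. The uniform vote of these functions is $s(x)$, so (\ref{e:margin}) holds. Complete $\cH$ with $N$ \emph{decoys}, all of whose values are drawn independently from $\bar s$. The weak learner breaks ties by independent uniform priorities assigned to the members of $\cH$.

Condition on the sampled instances, and suppose that they are distinct. This fails with probability at most $n^2/W$. At a sampled $x$, for each fixed $u\le M_0$,
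\[
P(Y=y,\ h_u(x)=j)=\E[p_ys_j]=\bar p_y\bar s_j .
\]
Thus $h_u$ and the decoys are $N+1$ independent and identically distributed functions, independent of all reports.

Using the same sample and coins, run the booster with the decoys alone, with the decoys and a single $h_u$, and with all of $\cH$. In the run with a single $h_u$, at most $Q$ of $N+1$ exchangeable members are selected. So $h_u$ is selected with probability at most $Q/(N+1)$.

Except with probability $M_0Q/(N+1)$, no $h_u$ is selected in its own run. In that case all the runs coincide, by induction on the calls: at each call, the best decoy beats every $h_u$.

The output of the run with decoys alone is independent of the states at unsampled instances. It errs at each of them with probability at least $1-\max_j\pi_j=\cE$. The expected error of the real run is therefore at least
\[
\cE-\frac{M_0Q}{N+1}-\frac{n+n^2}{W}.
\]
Take $W$ large, and fix a realization of the problem and the priorities that is at least as bad as the average.\done

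Thus $\cE$ is the optimal error of boosting. The obstacle lies in the access to $\cH$. In models (\ref{e:noise}) and (\ref{e:gap}), with $\eta<1/2$ and $\Delta>0$, the true class is the Bayes rule. Empirical risk minimization over all weighted votes would therefore drive the error to zero.

\section{Class Noise}\label{s:noise}
From now on $\theta\le1/100$, $0<\eta\le1/4$ and $0<\Delta\le1/8$. We write states as $(z,q,s)$.

For comparison, consider two classes and one label in model (\ref{e:noise}). If $\eta<\bar q_1<1-\eta$, then $(q_1-\bar q_1)(s_1-s_2)$ is positive in every state, so the distribution is not stalled. Hence in a stalled distribution one label has mean at most $\eta$, and its class has probability at most $\eta/(1-\eta)$. So $\cE\le\eta/(1-\eta)$ at every margin, in agreement with \cite{DGT,DIKLST}.

\subsection{A hidden third class}
With three classes, two cancellations can be combined. Noise on a rare third class cancels the evidence that separates classes 1 and 2. Noise on class 1 then cancels the evidence that would locate the third class.

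Call two finitely supported signed measures on $\Sigma_c$ \emph{equivalent} if they give the same integral to each polynomial of degree at most $K$. Write $|\alpha|$ for the variation measure of $\alpha$ and $\|\alpha\|$ for the total mass of $|\alpha|$.

\begin{lemma}\label{l:hidden}
Let $c\ge3$ and $\Lambda\ge1$. Suppose that the point mass at some $q^\circ\in R_2$ is equivalent to a signed measure $\alpha$ on $R_3$, and that $|\alpha|$ is equivalent to a signed measure $\beta$ on $R_1$. If $\|\alpha\|\le\Lambda$ and $\|\beta\|\le\Lambda^2$, then
\[
\cE\ge\frac1{1+\max\{1,40\theta\Lambda^2\}} .
\]
\end{lemma}

\pf Put $u=e_1-e_2$, $v=2e_3-e_1-e_2$ and
\[
\sigma=\big(\tfrac25+\tfrac\theta2,\ \tfrac25-\tfrac\theta2,\ \tfrac15,\ 0,\dots,0\big)\in S_1 .
\]
Take the following states, with one for each atom in the last two rows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccl}\hline
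$z$&$q$&weight&$s-\sigma$\\\hline
2&$q^\circ$&$1$&$-\theta u$\\
3&atom of $\alpha$&$10\theta|\alpha(q)|$&$v/5+\mathrm{sign}(\alpha(q))\,u/10$\\
1&atom of $\beta$&$40\theta|\beta(q)|$&$-\mathrm{sign}(\beta(q))\,v/20$\\\hline
\end{tabular}
\end{center}
Each $s$ lies in $S_z$. In the first row the first two coordinates of $\sigma$ are exchanged. In the second, $s_3=3/5$ and $0\le s_1,s_2\le1/3$. In the third, $s_1-s_2=\theta$, $s_1\ge0.35$ and $0\le s_3\le0.3$.

Add a state of class 1 with $s=\sigma$, so that class 1 has total weight $\max\{1,40\theta\Lambda^2\}$. For a polynomial $\phi$ of degree at most $K$, the weighted sum of $\phi(q)(s-\sigma)$ is
\[
\theta\Big(\int\!\phi\,d\alpha-\phi(q^\circ)\Big)u
+2\theta\Big(\int\!\phi\,d|\alpha|-\int\!\phi\,d\beta\Big)v=0 .
\]
After normalizing the weights, we get $\bar s=\sigma$ and $\E[p(s-\bar s)^T]=0$. So the distribution is stalled. Class 3 has weight at most $10\theta\Lambda$, so class 1 is a heaviest class. The other classes have total weight at least $1$, which gives the bound.\done

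We obtain equivalent measures by Chebyshev extrapolation, as in moment-matching lower bounds \cite{WY}. Let $T_K$ be the Chebyshev polynomial of degree $K$. Interpolation at its $K+1$ extreme points in $[-1,1]$ expresses the value at $t>1$ of any polynomial of degree at most $K$ as a fixed combination of its values at those points. The coefficients have the same signs as $T_K$ has there, so their absolute values sum to $T_K(t)$. We use the bounds $T_K(t)\le(2t)^K$ and $T_K(1+a)\le e^{K\sqrt{2a}}$.

In model (\ref{e:noise}), for any $q\in\Sigma_c$, the points $e_j+t(q-e_j)$ with $0\le t\le\eta$ lie in $R_j$. Hence every point mass is equivalent to a signed measure on $R_j$ of norm at most
\begin{equation}\label{e:Lambda}
\Lambda=T_K(2/\eta-1)\le(4/\eta)^K .
\end{equation}
Applying this to $q^\circ=e_2$ and then to each atom of $\alpha$ shows that Lemma \ref{l:hidden} holds with this $\Lambda$.

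A single cancellation gives a second bound. Let $\sigma=(3/4,1/4,0,\dots,0)$, and let $\alpha$ on $R_1$ be equivalent to the point mass at $e_2$, with $1\le\|\alpha\|\le\Lambda$. Give weight $1$ to $(2,e_2,\sigma-u/2)$, and weight $4|\alpha(q)|$ to $(1,q,\sigma+\mathrm{sign}(\alpha(q))u/8)$. The same calculation shows that this is stalled, so $\cE\ge1/(1+4\Lambda)$. Together the two bounds give, for $c\ge3$ and all $K\ge1$,
\begin{equation}\label{e:low}
\cE\ge\min\Big\{\frac12,\ \frac1{85}\Big(\lambda_0+\frac{\lambda_0^2}\theta\Big)\Big\},
\quad\lambda_0=\Big(\frac\eta4\Big)^K .
\end{equation}

\subsection{One label per instance}
\begin{proposition}\label{p:one}
In model (\ref{e:noise}) with $K=1$ and $c\ge3$,
\[
\cE=\Theta\Big(\min\Big\{1,\ \eta\min(c,\theta^{-1/2})+\frac{\eta^2}\theta\Big\}\Big),
\]
with absolute constants. If $\eta\ge13\sqrt\theta$, then $\cE\ge1/2$. Moreover,
\begin{equation}\label{e:up1}
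\cE_\tau\le8\eta\min(c,\theta^{-1/2})+\frac{24\eta^2+18\tau}\theta .
\end{equation}
\end{proposition}

\pf We first prove (\ref{e:up1}). Fix a $\tau$-stalled distribution and let $A=\{j:\bar q_j\ge2\eta\}$.

\emph{Classes outside $A$.} Since $q_Z\ge3/4$, each of them has $\pi_j\le3\eta$. Thus $P(Z\notin A)\le3c\eta$.

If $c>\theta^{-1/2}$, let $B$ consist of the $k=\lceil\theta^{-1/2}\rceil$ classes with the largest $\bar s_j$. Put $s_B=k^{-1}\sum_{i\in B}s_i$, so that $s_B\le1/k$. In every state,
\[
\sum_{j\notin B}q_j(s_j-s_B)\ge\tfrac34\theta\,I(Z\notin B)-\eta/k .
\]
By (\ref{e:test}) and the choice of $B$, the left side has mean at most $\tau$. Hence $P(Z\notin A)\le3k\eta+4(\eta/k+\tau)/(3\theta)$. For every $c$ we conclude that
\begin{equation}\label{e:light}
P(Z\notin A)\le8\eta\min(c,\theta^{-1/2})+2\tau/\theta .
\end{equation}

\emph{Classes in $A$.} If $A$ is empty, (\ref{e:light}) already gives (\ref{e:up1}). Otherwise let $\omega$ be the probability vector on $A$ proportional to $\bar q$, and let $j^*$ maximize $\omega_j$. Put $q_A=\sum_{j\in A}q_j$ and
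\[
G=\sum_{j\in A}q_j(s_j-\omega^Ts).
\]
By (\ref{e:test}), $\E G\le\tau$. If $Z\in A$, then $q_A\ge3/4$, and $q_j\le\eta\le\omega_j/2$ for $j\in A\setminus\{Z\}$. Therefore
\[
G=\sum_{j\in A\setminus\{Z\}}(q_A\omega_j-q_j)(s_Z-s_j)\ge\tfrac14\theta(1-\omega_Z).
\]
This is nonnegative, and it is at least $\theta/8$ if $Z\ne j^*$.

If $Z\notin A$, then $G\ge-\eta s_Z$. Another use of (\ref{e:test}) gives
\[
\tfrac34\,\E[s_ZI(Z\notin A)]\le\sum_{j\notin A}\E[q_js_j]\le2\eta+\tau .
\]
Combining these estimates,
\[
\tfrac\theta8\,P(Z\in A\setminus\{j^*\})\le\tau+\tfrac43\eta(2\eta+\tau)\le3\eta^2+2\tau .
\]
With (\ref{e:light}), this bounds $1-\pi_{j^*}$ as claimed.

\emph{Lower bounds.} For $K=1$, (\ref{e:Lambda}) gives $\Lambda\le2/\eta$. So Lemma \ref{l:hidden} gives $\cE\ge1/2$ when $\eta^2\ge160\theta$. Inequality (\ref{e:low}) supplies the terms $\eta$ and $\eta^2/\theta$, which settles $c=3$.

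For $c\ge4$, let $k=\min\{c-1,\lfloor(2\theta)^{-1/2}\rfloor\}\ge3$ and $J=\{2,\dots,k+1\}$. Put $b=k/(k^2+k+2)$, so that $b/k\ge\theta$. Define $\sigma\in\Sigma_c$ by $\sigma_1=b+2b/k$ and $\sigma_j=b$ for $j\in J$. Let $v_j=e_j-k^{-1}\sum_{i\in J}e_i$. For each $j\in J$ take the two states
\begin{align*}
&\big(1,\ (1-\eta)e_1+\eta e_j,\ \sigma-bv_j\big)&&\text{with weight }1/k,\\
&\big(j,\ e_j,\ \sigma+(6b/k)v_j\big)&&\text{with weight }\eta/6 .
\end{align*}
In the first, every coordinate of $s$ other than $s_1$ lies in $[0,b+b/k]$. In the second, $s_j\ge b+4b/k$, and the other coordinates in $J$ equal $b-6b/k^2\ge0$. So both have margin at least $b/k$.

For $j\in J$, the weighted sum of $q_j(s-\sigma)$ is $(-\eta b/k+\eta b/k)v_j=0$. For label 1 it is a multiple of $\sum_jv_j=0$. Hence the normalized distribution is stalled. Class 1 is the heaviest, so $\cE\ge k\eta/(6+k\eta)$. Since $k$ is of order $\min(c,\theta^{-1/2})$, this is the remaining term.\done

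With $\tau=\theta\varepsilon$, Algorithm \ref{a:main} attains this order of error, up to an additive $O(\varepsilon)$, in $O(c\,\theta^{-2}\varepsilon^{-4})$ calls.

\subsection{Assignment of label confidence}
Given $K\ge2$ labels, assign to class $j$ the confidence
\begin{equation}\label{e:conf}
\gamma_j(y)=2^K I(y_1=\dots=y_{K-1}=j)\big(I(y_K=j)-\eta\big).
\end{equation}
Like a consensus filter \cite{BF}, it rewards unanimity. It can also be negative, so that a wrong class never has positive expected confidence. This property removes the dependence on $c$.

\begin{proposition}\label{p:many}
In model (\ref{e:noise}) with $K\ge2$ and $c\ge3$, inequality (\ref{e:low}) holds, and
\[
\cE_\tau\le\lambda+\frac{3(\lambda^2+2^K\tau)}\theta,\qquad\lambda=(2\eta)^K .
\]
In particular, the largest $\eta\le1/4$ for which $\cE\le1/4$ is $\Theta(\theta^{1/(2K)})$, with absolute constants.
\end{proposition}

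\pf The conditional mean of (\ref{e:conf}) is $\Gamma_j=2^Kq_j^{K-1}(q_j-\eta)$. In every state,
\[
\Gamma_Z\ge1,\qquad\Gamma_j\le0\ \ (j\ne Z),\qquad\sum_{j\ne Z}|\Gamma_j|\le\lambda\le\tfrac14 .
\]
Fix a $\tau$-stalled distribution. The set $A=\{j:\E\Gamma_j>0\}$ is nonempty, because $\sum_j\Gamma_j\ge3/4$. For $j\notin A$ we have $\pi_j\le\E[|\Gamma_j|I(Z\ne j)]$. Summing gives $P(Z\notin A)\le\lambda$.

Let $\omega$ be the probability vector on $A$ proportional to $\E\Gamma_j$, and let $j^*$ maximize $\omega_j$. Put $G=\sum_{j\in A}\Gamma_j(s_j-\omega^Ts)$. At most one $\gamma_j(y)$ is nonzero, so (\ref{e:test}) gives $\E G\le2^K\tau$.

If $Z\notin A$, then $G\ge-\lambda$. If $Z\in A$, then $\Gamma_js_j\ge\Gamma_js_Z$ for every $j$, and so
\[
G\ge\Big(\sum_{j\in A}\Gamma_j\Big)(s_Z-\omega^Ts)\ge\tfrac34\theta(1-\omega_Z).
\]
Hence $\frac38\theta\,P(Z\in A\setminus\{j^*\})\le\lambda^2+2^K\tau$, which proves the upper bound.

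That bound gives $\cE\le1/4$ when $\eta\le\theta^{1/(2K)}/8$. Lemma \ref{l:hidden} and (\ref{e:Lambda}) give $\cE\ge1/2$ when $\eta\ge4(40\theta)^{1/(2K)}$.\done

The three displayed properties of $\Gamma$ also hold if the $K$ labels are independent with different distributions in $R_{z(x)}$. So the proposition covers sources of unequal reliability.

\section{Class Overlap}\label{s:gap}
In model (\ref{e:gap}), a plurality vote needs order $\Delta^{-2}$ labels to identify the class of one instance. A booster does not have to identify the class of each training instance, and it can use far fewer.

\begin{proposition}\label{p:gap}
Consider model (\ref{e:gap}) with $c\ge3$, and let $0<\varepsilon<1/2$. The least $K$ for which $\cE\le\varepsilon$ satisfies
\[
\frac1{16\sqrt\Delta}\ln\frac1{80\theta\varepsilon}\le K\le
\frac{C_0}{\sqrt\Delta}\Big(c^2\ln\frac c\theta+\ln\frac1\varepsilon\Big),
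\]
where $C_0$ is an absolute constant. For fixed $c$, it is thus $\Theta(\Delta^{-1/2}\ln(1/\theta\varepsilon))$.
\end{proposition}

In particular, no fixed number of labels guarantees error below $1/2$ at all margins. The Appendix contains the proof.

\section{Conclusion}\label{s:end}
We have shown that the optimal error of boosting is the value (\ref{e:value}), and we have evaluated it under class noise and class overlap. From three classes on, the margin of the base class limits the attainable error. At a fixed noise level, the number of labels per instance must grow like $\log(1/\theta)$, however the confidence is assigned.

Three restrictions should be kept in mind.
\begin{itemize}
\item The lower bounds concern procedures that reach $\cH$ through a weak learner. They do not apply to a procedure that can inspect every base classifier.
\item The $K$ labels are conditionally independent given the instance. This is an idealization for labels borrowed from neighbors, and we do not analyze the neighbor search.
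\item Proposition \ref{p:gap} counts labels per instance. The number of instances that our algorithm uses to attain it grows at least exponentially with $K$.
\end{itemize}
Two questions remain.
\begin{itemize}
\item Can three classes be learned to error $O(\eta)$ in time polynomial in $|\cH|$ and $1/\theta$?
\item What is the correct dependence on $c$ in Proposition \ref{p:gap}?
\end{itemize}

\section{Appendix}
\noindent{\bf Proof of Proposition \ref{p:gap}}.

\emph{Lower bound.} Parametrize the vectors $q$ supported on $\{1,2,3\}$ by $a=q_3-q_2$ and $b=q_1-q_3$. Every pair with $|a|,|b|\le1/4$ gives a probability vector. The point $q^\circ$ with $(a,b)=(-\Delta,-\Delta)$ lies in $R_2$. The segment $[\Delta,1/4]\times\{-\Delta\}$ lies in $R_3$, and the square $[\Delta,1/4]^2$ lies in $R_1$.

Extrapolate to $q^\circ$ from that segment. Then extrapolate to each node $(a,-\Delta)$ from $\{a\}\times[\Delta,1/4]$. Each step multiplies the norm by at most
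\[
T_K\Big(1+\frac{4\Delta}{1/4-\Delta}\Big)\le T_K(1+32\Delta)\le e^{8K\sqrt\Delta}.
\]
So Lemma \ref{l:hidden} applies with $\Lambda=e^{8K\sqrt\Delta}$. If $\cE\le\varepsilon<1/2$, it follows that $40\theta\Lambda^2\ge1/\varepsilon-1\ge1/(2\varepsilon)$. This is the lower bound.

\emph{Upper bound.} We construct polynomials that single out the true class in ratio, while staying bounded on the region of one chosen class. Step 1 adapts Newman's product \cite{Newman}, damping each factor by a Fej\'er kernel. Step 2 clears denominators as in Beigel, Reingold and Spielman \cite{BRS}.

\emph{Step 1: comparing two classes.} Let $C(t)=T_\nu(1+t)^2$ with $\nu=\lceil\Delta^{-1/2}\rceil$. Then $0\le C\le1$ on $[-1,0]$, and $C$ increases on $[0,1]$. Since $T_\nu(1+t)\ge1+\nu^2t$ for $t\ge0$, we have $C\ge4$ on $[\Delta,1]$.

Let $\rho_k=2^k\Delta$ for $0\le k\le k_0$, where $k_0$ is the first index with $\rho_{k_0}\ge1$. Put $\nu_k=\lceil\pi\sqrt{2/\rho_k}\rceil\ge2$, and define the polynomials
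\[
f_k(t)=\frac{T_{\nu_k}(1+t)-1}{\nu_k^2\,t}.
\]
Then $f_k\ge1$ on $[0,1]$. We claim that
\begin{equation}\label{e:fejer}
0\le f_k(t)\le(1+|t|/\rho_k)^{-1}\quad\text{on }[-1,0].
\end{equation}
Write $t=-2\sin^2x$, so that $f_k(t)=\sin^2(\nu_kx)/(\nu_k^2\sin^2x)$. The claim is clear if $\sin(\nu_kx)=0$. Otherwise use the identity
\[
\nu_k^2\csc^2(\nu_kx)=\sum_{l=0}^{\nu_k-1}\csc^2(x+l\pi/\nu_k).
\]
For some $l\ne0$, the argument is within $\pi/\nu_k$ of a multiple of $\pi$. So the sum is at least $\csc^2x+\nu_k^2/\pi^2$. Multiplying by $\sin^2x$ gives $1/f_k(t)\ge1+\nu_k^2|t|/(2\pi^2)$, which proves (\ref{e:fejer}).

For $t,t'\in[-1,1]$ define
\begin{align*}
\Psi(t,t')&=\prod_{k=0}^{k_0}\Big[f_k(t)f_k(t')\Big(1+\frac{t-t'}{\rho_k}\Big)\Big]^2,\\
F(t,t')&=\big(1+C(t)\big)\big(1+\Psi(t,t')\big).
\end{align*}
The degree of $F$ is $O(\nu+\sum_k\nu_k)=O(\Delta^{-1/2})$, and $F\ge1$. If $t,t'\le0$, then (\ref{e:fejer}) gives $\Psi\le1$, so $F\le4$.

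Next we show that
\begin{equation}\label{e:ratio}
F(t',t)\le\tfrac59F(t,t')\quad\text{if }t\ge\Delta,\ \Delta\le t-t'\le1 .
\end{equation}
With $d=t-t'$, some $\rho_k$ lies in $[d/2,d]$. Hence
\[
\Psi(t',t)=\Psi(t,t')\prod_k\Big(\frac{\rho_k-d}{\rho_k+d}\Big)^2\le\tfrac19\Psi(t,t').
\]
If $t'<0$, then $1+C(t')\le\frac25(1+C(t))$, which gives (\ref{e:ratio}). If $t'\ge0$, then $C(t')\le C(t)$ and $\Psi(t,t')\ge1$. In this case $1+\Psi(t',t)\le\frac59(1+\Psi(t,t'))$, which again gives (\ref{e:ratio}).

\emph{Step 2: comparing all classes.} Fix a stalled distribution, and let $\ell$ maximize $\bar s_\ell$. From here on, $i$ and $j$ range over the classes other than $\ell$. Put $t_j=q_j-q_\ell$. Let $m$ be the least integer with $(5/9)^m\le\theta/(4c)$, and define $F_{ji}=F(t_j,t_i)^m$ and
\[
D=\prod_{i<j}(F_{ij}+F_{ji}),\qquad
P_j=D\prod_{i\ne j}\frac{F_{ji}}{F_{ij}+F_{ji}} .
\]
Each $P_j$ is a polynomial in $q$ of degree $O(c^2m\Delta^{-1/2})$. Also $0\le P_j\le D$ and $D\ge1$.

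Suppose $Z\ne\ell$. Then $t_Z\ge\Delta$, and $\Delta\le t_Z-t_j\le1$ for $j\ne Z$. By (\ref{e:ratio}), $P_j\le D\theta/(4c)$ for $j\ne Z$, and $P_Z\ge(1-\theta/4)D$. Consequently
\begin{equation}\label{e:off}
\sum_jP_j(s_j-s_\ell)\ge\tfrac34D\theta-\tfrac14D\theta\ge\theta/2 .
\end{equation}
If instead $Z=\ell$, every $t_j$ is negative, and so
\begin{equation}\label{e:on}
\sum_jP_j(s_j-s_\ell)\ge-cD\ge-c\,(2\cdot4^m)^{c^2/2}.
\end{equation}

\emph{Step 3: amplification.} For an integer $m'\ge1$, let $V=\sum_jC(t_j)^{m'}$. Then $V\ge4^{m'}$ if $Z\ne\ell$, and $0\le V\le c$ if $Z=\ell$. Suppose that $K$ is at least the degree of every $VP_j$. Since the distribution is stalled,
\[
\E\sum_jVP_j(s_j-s_\ell)=\sum_j\E[VP_j]\,(\bar s_j-\bar s_\ell)\le0 .
\]
With (\ref{e:off}) and (\ref{e:on}), this gives
\[
P(Z\ne\ell)\le\frac{2c^2(2\cdot4^m)^{c^2/2}}{\theta\,4^{m'}} .
\]
Since $m=O(\ln(c/\theta))$, the right side is at most $\varepsilon$ for some $m'=O(c^2\ln(c/\theta)+\ln(1/\varepsilon))$. The degree required is $O((c^2m+m')\Delta^{-1/2})$, which is the stated upper bound.\done

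\end{document}
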